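# Beyond Harker's Conditions: Quasi-Variational Inequalities That Are as Stable as Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Harker's theorem makes a quasi-variational inequality (QVI) tractable by exhibiting a variational inequality (VI) whose solutions solve it. We ask which constraint maps share the good behavior of VIs, and whether a hidden VI is always the reason. For finite-dimensional maps whose normal cones have a nonempty closed graph, we prove a dichotomy. Either every strongly monotone Lipschitz problem on every Cartesian power of the map obeys the error bound of a VI, with the same constant, or there are uniformly well-conditioned problems on these powers in which an exponentially small residual occurs far from all solutions. The first case holds exactly under a property we call monotone continuation, for which we give a differential criterion when the constraints are smooth and linearly independent. Under this property, with a continuation step in place of a projection, the optimal first-order rates of VIs hold for all strongly monotone Lipschitz operators and, on bounded domains, for all monotone ones. We then construct maps with this property that admit no pointwise reformulation as a continuous monotone VI. For linear constraints, by contrast, the property yields nothing beyond a reduction of Harker's type.

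## 1 Introduction

A variational inequality (VI) with a strongly monotone Lipschitz operator has a solution, its residual bounds the distance to that solution, and first-order methods solve it at a rate independent of the dimension. Quasi-variational inequalities (QVIs), in which the feasible set $L(x)$ depends on the unknown, have none of these properties in general. Indeed, monotone QVIs are PPAD-hard even with linear constraints [5].

There are two main ways of recovering these properties. The first is reduction to a VI. Harker [14] gave conditions under which the solutions of a VI solve a QVI, and Facchinei et al. [12] obtained this conclusion for games with shared constraints; see also [3]. Kulkarni and Shanbhag [16] showed that, among sets with an interior, Harker's conditions can be met in such games only if the shared constraint is rectangular, but that they always hold after the QVI is modified. They also remarked that they knew of no other reductions.

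The second way is to require that $L(x)$ move slowly. Nesterov and Scrimali [20] assume that the projection onto $L(x)$ is Lipschitz in $x$, with a constant smaller than the reciprocal of the condition number of the operator. For developments along this line see [1, 15, 23]. No nonconstant map meets this requirement for all strongly monotone operators. Methods based on the KKT system [13] rely instead on nonsingularity conditions.

This paper determines which constraint maps give every strongly monotone problem the stability of a VI. The answer is a class strictly larger than the one reached by reduction. Our results are as follows.

1. Suppose the normal cones of $L$ have a nonempty closed graph. Then the error bound of VIs holds on all powers of $L$ if and only if $L$ has the *monotone continuation property*. Otherwise it fails by a factor exponential in the number of copies (Theorem 5). For smooth, linearly independent constraints, the property is equivalent to two local conditions (Theorem 8).
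2. The property yields the optimal first-order rates of strongly monotone VIs and, on bounded domains, of monotone VIs (Theorem 6). No smallness condition is needed. Each iteration uses one continuation step, which is an operation on $L$ alone and need not be a convex problem.
3. Every pointwise reformulation of such a QVI as a uniquely solvable VI implies a reduction of Harker's type. The same holds for reformulations as continuous monotone VIs, if the normal cones have empty interior (Theorem 10).
4. There are explicit maps that have the monotone continuation property and admit neither kind of reformulation (Theorem 11). For these maps, ordinary convex projections already solve every strongly monotone Lipschitz problem at a linear rate (Proposition 12).

To our knowledge, these are the first constraint maps shown to support the rates of VIs for all monotone Lipschitz operators without being reducible to a VI.

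Several tools are borrowed. We use Nadler's iteration for set-valued contractions [19], Minty's parametrization of monotone operators [7], and a standard slope argument for error bounds [4]. The anchored iteration in Theorem 6 and its potential function are due to Lee and Kim [17], following Yoon and Ryu [24], in the composite form of Cai et al. [9]. The last of these works requires the set-valued part to be maximal monotone, which in our setting it need not be. Comparing only consecutive iterates was also the key to rates for games on manifolds in [8].

Section 2 fixes terminology. Section 3 introduces monotone continuation and proves the dichotomy, the rates and the local criterion. Section 4 compares the property with Harker's conditions, and Section 5 treats generalized Nash games. Section 6 concludes.

## 2 Preliminaries

A *constraint map* is a map $L:\mathbb R^m\to 2^{\mathbb R^m}$ with closed convex, possibly empty, values. Let $D_L=\{x\mid x\in L(x)\}$ and

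$$N_L(x)=\{u\mid \langle u,y-x\rangle\le 0\ \ \forall y\in L(x)\}\qquad (x\in D_L),$$

with $N_L(x)=\emptyset$ elsewhere. For $x\in D_L$, the tangent cone $T_L(x)$ is the polar of $N_L(x)$. Given $F:\mathbb R^m\to\mathbb R^m$, the quasi-variational inequality is the problem

$$\text{Find } x \text{ such that } -F(x)\in N_L(x). \tag{QVI(L,F)}$$

We write $\mathrm{SOL}(L,F)$ for its solution set. A closed convex set $A$ is identified with the constant map, and then this problem is $\mathrm{VI}(A,F)$. The *residual* at $x\in D_L$ is

$$\mathrm{res}(x)=\mathrm{dist}(-F(x),N_L(x)).$$

It is the least $\varepsilon\ge0$ such that $\langle F(x),y-x\rangle\ge-\varepsilon\|y-x\|$ for all $y\in L(x)$. The distance to the empty set is $+\infty$.

The operator $F$ is *$\mu$-strongly monotone* if $\mu>0$ and $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$. It is *monotone* if this inequality holds with $\mu=0$.

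The $p$-th *power* of $L$ is $L^p(x^1,\dots,x^p)=\prod_i L(x^i)$. Its normal cones are the products of those of $L$. An operator on $\mathbb R^{mp}$ may couple the blocks arbitrarily. For $x\in\mathbb R^m$ we write $\bar x=(x,\dots,x)\in\mathbb R^{mp}$.

**Definition 1** *A constraint map $L$ is* admissible *if the graph of $N_L$ is nonempty and closed.*

This holds, for instance, if $D_L$ is nonempty and closed and $L$ is lower semicontinuous on $D_L$.

**Definition 2** *A constraint map $L$ is a* surrogate *of a constraint map $K$ if $N_L(x)\subseteq N_K(x)$ for all $x$. A* Harker set *of $K$ is a nonempty closed convex set that is a surrogate of $K$.*

Testing with constant operators shows that $L$ is a surrogate of $K$ exactly when $\mathrm{SOL}(L,F)\subseteq \mathrm{SOL}(K,F)$ for every $F$. In this language, Harker's theorem says that a nonempty closed convex set $A$ is a Harker set of $K$ if

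$$x\in K(x)\subseteq A\qquad\forall x\in A. \tag{1}$$

Definition 2 also covers every set obtained by verifying (1) for a modified QVI with the same solutions, as in [16].

We associate two set-valued maps with $L$:

$$J(z)=\{x\mid z-x\in N_L(x)\},\qquad R(z)=\{x-u\mid u\in N_L(x),\ x+u=z\}.$$

Thus $x\in J(z)$ means that $x$ is the projection of $z$ onto $L(x)$. Both maps have closed graphs when $L$ is admissible. A set-valued map $H$ is *nonexpansive* if $\mathrm{dist}(r,H(z'))\le\|z'-z\|$ for all $z,z'$ and all $r\in H(z)$.

## 3 Monotone continuation

The normal cone map of a closed convex set is monotone: any two points of its graph satisfy $\langle x'-x,u'-u\rangle\ge0$. We ask only that each point of the graph have enough partners satisfying this inequality.

**Definition 3** *$L$ has the* monotone continuation property *if, for every $x\in D_L$, $u\in N_L(x)$ and $z'\in\mathbb R^m$, there are $x'\in D_L$ and $u'\in N_L(x')$ such that*

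$$x'+u'=z'\qquad\text{and}\qquad\langle x'-x,u'-u\rangle\ge0.$$

A nonempty closed convex set has this property, with $x'$ the projection of $z'$. In general $x'$ may depend on $(x,u)$ as well as on $z'$. The property passes to powers, block by block. Since $\|a+b\|^2-\|a-b\|^2=4\langle a,b\rangle$, an admissible map has the property if and only if $R$ is nonexpansive.

The following lemma shows that a local failure of nonexpansiveness is amplified when copies are connected in series.

**Lemma 4** *Let $H:\mathbb R^m\to2^{\mathbb R^m}$ and $r\in H(z)$. Suppose there are a unit vector $v$ and numbers $\gamma>1$, $\tau>0$ such that*

$$\mathrm{dist}(r,H(z+tv))\ge\gamma t\qquad\forall t\in[0,\tau]. \tag{2}$$

*Fix $\theta\in(1/\gamma,1)$, and let $\sigma=1/(\theta\gamma)<1$ and $\varepsilon_p=\tau\sigma^{p-1}$. For each $p$ there is a $\theta$-Lipschitz map $W:\mathbb R^{mp}\to\mathbb R^{mp}$ such that*

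*(a) $\|W(\bar r)-\bar z\|=\varepsilon_p$;*

*(b) if $y^i\in H(W^i(y))$ for all $i$, then $\|y-\bar r\|\ge\tau$.*

**Proof:** Put $W^i(y)=z+t_i(y)v$, where

$$t_1(y)=\varepsilon_p,\qquad t_{i+1}(y)=\min\{\tau,\theta\|y^i-r\|\}.$$

This map is $\theta$-Lipschitz and satisfies (a). If $y$ is as in (b), then (2) gives $\|y^i-r\|\ge\gamma t_i(y)$. By induction, $t_i(y)\ge\tau\sigma^{p-i}$ for $i\le p$. Hence $\|y^p-r\|\ge\gamma\tau$. ∎

**Theorem 5** *For an admissible constraint map $L$, the following are equivalent.*

*(a) $L$ has the monotone continuation property.*

*(b) $J$ is nonexpansive.*

*(c) For every $p$ and every $\mu$-strongly monotone Lipschitz operator $F$ on $\mathbb R^{mp}$, the problem $\mathrm{QVI}(L^p,F)$ is solvable and*

$$\mathrm{dist}(x,\mathrm{SOL}(L^p,F))\le \mathrm{res}(x)/\mu\qquad\forall x\in (D_L)^p.$$

*If these statements fail, then the following holds.*

*(E) There are constants $\mu,\ell,\delta,c>0$ and $\sigma\in(0,1)$ such that, for every large $p$, some $\mu$-strongly monotone, $\ell$-Lipschitz operator $F$ on $\mathbb R^{mp}$ and some point $\bar x\in(D_L)^p$ satisfy*

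$$\mathrm{res}(\bar x)\le c\,\sigma^p\qquad\text{and}\qquad\mathrm{dist}(\bar x,\mathrm{SOL}(L^p,F))\ge\delta .$$

**Proof:** Steps 1 and 2 show that (a) implies (b) and (b) implies (c). Steps 3 and 4 show that the failure of (a) implies (E). Since (E) contradicts (c), this suffices.

*Step 1. (a) implies (b).*

Let $x\in J(z)$ and $u=z-x$, and take $(x',u')$ from Definition 3. Then $x'\in J(z')$ and

$$\|z'-z\|^2=\|x'-x\|^2+2\langle x'-x,u'-u\rangle+\|u'-u\|^2\ge\|x'-x\|^2.$$

*Step 2. (b) implies (c).*

Admissibility and (b) pass to powers, so we may take $p=1$. Let $\ell$ be a Lipschitz constant of $F$ and let $0<\eta<2\mu/\ell^2$. Then $x\mapsto x-\eta F(x)$ is Lipschitz with constant $\rho=(1-2\eta\mu+\eta^2\ell^2)^{1/2}<1$.

Given $x_0\in D_L$, choose $u\in N_L(x_0)$ with $\|F(x_0)+u\|=\mathrm{res}(x_0)$. Since $x_0\in J(x_0+\eta u)$, statement (b) lets us choose successively $x_{k+1}\in J(x_k-\eta F(x_k))$ with

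$$\|x_1-x_0\|\le\eta\,\mathrm{res}(x_0),\qquad\|x_{k+1}-x_k\|\le\rho\|x_k-x_{k-1}\|.$$

The sequence converges to a point $x^*$, and $x^*\in J(x^*-\eta F(x^*))$ because the graph is closed. So $x^*$ is a solution, and $\|x^*-x_0\|\le\eta\,\mathrm{res}(x_0)/(1-\rho)$. As $\eta\downarrow0$, we have $\eta/(1-\rho)\to1/\mu$.

*Step 3. If (a) fails, then $H=R$ satisfies the hypothesis of Lemma 4.*

Since $R$ is not nonexpansive, there are $r_0\in R(z_0)$, a unit vector $v$, $s_1>0$ and $\gamma>1$ with $\mathrm{dist}(r_0,R(z_0+s_1v))>\gamma s_1$. The set

$$\{s\in[0,s_1]\mid \mathrm{dist}(r_0,R(z_0+sv))\le\gamma s\}$$

is closed, because $R$ has a closed graph. It contains $0$ but not $s_1$. Let $s^*$ be its largest element, put $z=z_0+s^*v$, and choose $r\in R(z)$ with $\|r-r_0\|\le\gamma s^*$. For $0<t\le\tau:=s_1-s^*$,

$$\mathrm{dist}(r,R(z+tv))>\gamma(s^*+t)-\gamma s^*=\gamma t.$$

*Step 4. If (a) fails, then (E) holds.*

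Take $W$ from Lemma 4. Since $W$ is a contraction, $P(y)=(y+W(y))/2$ is a bijection of $\mathbb R^{mp}$. Define $F$ by

$$F(P(y))=(y-W(y))/2.$$

If $y$ changes by $a$ and $W(y)$ by $b$, then $\|b\|\le\theta\|a\|$. The corresponding changes in $P(y)$ and $F(P(y))$ are $(a+b)/2$ and $(a-b)/2$. Their norms lie between $(1-\theta)\|a\|/2$ and $(1+\theta)\|a\|/2$, and their inner product is at least $(1-\theta^2)\|a\|^2/4$. So $F$ is $\mu$-strongly monotone and $\ell$-Lipschitz, with $\mu=(1-\theta)/(1+\theta)$ and $\ell=1/\mu$.

Write $z=x+u$ and $r=x-u$ with $u\in N_L(x)$. By Lemma 4(a),

$$\|P(\bar r)-\bar x\|=\|F(P(\bar r))+\bar u\|=\varepsilon_p/2.$$

Hence $\mathrm{res}(\bar x)\le(1+\ell)\varepsilon_p/2$.

Now let $x^*=P(y)$ be any solution, and put $u^*=-F(x^*)$. Then $x^*+u^*=W(y)$ and $x^*-u^*=y$, so $y^i\in R(W^i(y))$ for all $i$. Lemma 4(b) gives

$$\|x^*-\bar x\|\ge(1-\theta)\tau/2-\varepsilon_p/2.$$

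For large $p$ this is at least $\delta=(1-\theta)\tau/4$. ∎

There is thus no intermediate behavior. If, for each $\mu$ and $\ell$, an error bound holds with a constant subexponential in $p$, then it holds with the constant $1/\mu$.

We turn to algorithms. Let $L$ have the monotone continuation property. Fix $x_0\in D_L$, $u_0\in N_L(x_0)$ (for instance $u_0=0$) and $\eta>0$. Write $g_k=F(x_k)+u_k$, so that $\mathrm{res}(x_k)\le\|g_k\|$. Given $\beta_k\in[0,1]$, set

$$y_k=x_k+\beta_k(x_0-x_k),\qquad w_k=y_k-\eta(1-\beta_k)g_k,$$

and choose $x_{k+1}\in D_L$ and $u_{k+1}\in N_L(x_{k+1})$ such that

$$x_{k+1}+\eta u_{k+1}=y_k-\eta F(w_k),\qquad\langle x_{k+1}-x_k,u_{k+1}-u_k\rangle\ge0. \tag{3}$$

Such a choice exists by Definition 3 applied at $(x_k,\eta u_k)$. We call it a *continuation step*. For a VI it is a projection. For $L^p$ it can be carried out as $p$ independent steps in dimension $m$, however $F$ couples the blocks. Each iteration evaluates $F$ twice.

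**Theorem 6** *Let $L$ be admissible with the monotone continuation property, and let $F$ be monotone and $\ell$-Lipschitz on $\mathbb R^m$.*

*(a) Suppose $D_L$ is bounded, and take $\eta=1/\ell$ and $\beta_k=1/(k+1)$. Then*

$$\mathrm{res}(x_k)\le 2\ell\,\mathrm{diam}(D_L)/k\qquad(k\ge1),$$

*and every cluster point of $(x_k)$ solves $\mathrm{QVI}(L,F)$. In particular, a solution exists.*

*(b) Suppose $F$ is $\mu$-strongly monotone, and take $\eta=1/(2\ell)$ and $\beta_k=0$. Then*

$$\mathrm{res}(x_k)^2\le\Big(1-\frac{3\mu}{8\ell}\Big)^k\|g_0\|^2,$$

*and $(x_k)$ converges linearly to a solution.*

**Proof:** Put $h_k=F(w_k)+u_{k+1}$ and $b_k=(1-\beta_k)g_k$. Then $x_{k+1}=y_k-\eta h_k$ and $x_{k+1}-w_k=-\eta(h_k-b_k)$. Therefore $\|g_{k+1}-h_k\|\le\eta\ell\|h_k-b_k\|$. Expanding squares gives

$$\|g_{k+1}\|^2-\|b_k\|^2\le2\langle h_k,g_{k+1}-b_k\rangle-(1-\eta^2\ell^2)\|h_k-b_k\|^2. \tag{4}$$

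By (3), and with $\mu=0$ in case (a),

$$\langle g_{k+1}-g_k,x_{k+1}-x_k\rangle\ge\mu\|x_{k+1}-x_k\|^2. \tag{5}$$

(a) Let $e_k=x_k-x_0$. From $(k+1)e_{k+1}=ke_k-(k+1)\eta h_k$ we get

$$k(x_{k+1}-x_k)=-e_{k+1}-(k+1)\eta h_k,\qquad (k+1)(x_{k+1}-x_k)=-e_k-(k+1)\eta h_k.$$

Multiply (5) by $k(k+1)$. Use the first identity in the term with $g_{k+1}$ and the second in the term with $g_k$. Together with (4), this yields

$$\begin{aligned}(k+1)\langle g_{k+1},e_{k+1}\rangle-k\langle g_k,e_k\rangle&\le-\eta(k+1)^2\langle h_k,g_{k+1}-b_k\rangle\\&\le-\tfrac\eta2\big((k+1)^2\|g_{k+1}\|^2-k^2\|g_k\|^2\big).\end{aligned}$$

Summing gives $\frac\eta2k^2\|g_k\|^2\le-k\langle g_k,e_k\rangle$, so $\|g_k\|\le2\ell\|e_k\|/k$. Since $g_k-F(x_k)\in N_L(x_k)$ and the graph is closed, cluster points are solutions.

(b) Here $x_{k+1}-x_k=-\eta h_k$, so (5) gives $\langle h_k,g_{k+1}-g_k\rangle\le-\mu\eta\|h_k\|^2$. By (4) and $\mu\le\ell$,

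$$\|g_{k+1}\|^2\le\|g_k\|^2-\frac\mu\ell\|h_k\|^2-\frac34\|h_k-g_k\|^2\le\Big(1-\frac{3\mu}{8\ell}\Big)\|g_k\|^2.$$

The first inequality also gives $\|h_k\|^2\le(\ell/\mu)\|g_k\|^2$. So the steps decay geometrically, and the limit is a solution as in (a). ∎

The resulting iteration counts are $O(\ell\,\mathrm{diam}(D_L)/\varepsilon)$ and $O((\ell/\mu)\log(1/\varepsilon))$. In high dimension, first-order methods cannot improve on these orders even for VIs [11, 24, 25].

We next show how to recognize the property when the constraints are smooth.

**Definition 7** *$L$ is* regular *if $D_L$ is nonempty and closed and there are finite index sets $\mathcal E,\mathcal I$, closed sets $D_j\subseteq D_L$ for $j\in\mathcal I$, and $C^1$ vector fields $d_j$ near $D_L$ for $j\in\mathcal E\cup\mathcal I$, with the following property. For each $x\in D_L$, with $\mathcal I(x)=\{j\in\mathcal I\mid x\in D_j\}$, the vectors $d_j(x)$, $j\in\mathcal E\cup\mathcal I(x)$, are linearly independent and*

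$$N_L(x)=\Big\{\sum_{j\in\mathcal E\cup\mathcal I(x)}\lambda_jd_j(x)\ \Big|\ \lambda_j\ge0\text{ for }j\in\mathcal I(x)\Big\}.$$

This is the usual situation when $L(x)$ is described by $C^2$ equations and inequalities whose active gradients in $y$ are independent at $y=x$. Regular maps are admissible. Indeed, $\mathcal I(x')\subseteq\mathcal I(x)$ for $x'$ near $x$, and independence makes the multipliers of a convergent sequence of normals converge.

For $v\in T_L(x)$, let $\mathcal I(x,v)=\{j\in\mathcal I(x)\mid\langle d_j(x),v\rangle=0\}$. We write $d_j'$ for the Jacobian of $d_j$.

**Theorem 8** *A regular map $L$ has the monotone continuation property if and only if the following hold for all $x\in D_L$ and $v\in T_L(x)$.*

*(i) There are $t_k\downarrow0$ and $x_k\in D_L$ with $(x_k-x)/t_k\to v$ and $\mathcal I(x,v)\subseteq\mathcal I(x_k)$.*

*(ii) The number $\langle v,d_j'(x)v\rangle$ is zero for $j\in\mathcal E$ and nonnegative for $j\in\mathcal I(x,v)$.*

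**Proof:** We use the equivalence of (a) and (b) in Theorem 5.

*Sufficiency.* Let $x\in J(z_0)$ and $z\in\mathbb R^m$. The function $f(y)=\mathrm{dist}(z-y,N_L(y))$ is lower semicontinuous, and $f(x)\le\|z-z_0\|$. Fix $\alpha\in(0,1)$, and let $y$ minimize $f+\alpha\|\cdot-x\|$.

Decompose $z-y=u+v$ with $u\in N_L(y)$, $v\in T_L(y)$ and $\langle u,v\rangle=0$, so that $f(y)=\|v\|$. Suppose $v\ne0$. By orthogonality, $u=\sum_j\lambda_jd_j(y)$ with $\lambda$ supported on $\mathcal E\cup\mathcal I(y,v)$. Put $M=\sum_j\lambda_jd_j'(y)$. Then $\langle v,Mv\rangle\ge0$ by (ii).

Take $y_k=y+t_kv+o(t_k)$ from (i). Since $\sum_j\lambda_jd_j(y_k)\in N_L(y_k)$,

$$f(y_k)\le\|v-t_k(v+Mv)\|+o(t_k)\le f(y)-t_k\|v\|+o(t_k).$$

As $\alpha<1$, this contradicts the choice of $y$. So $f(y)=0$, which means $y\in J(z)$, and $\alpha\|y-x\|\le f(x)\le\|z-z_0\|$. Letting $\alpha\uparrow1$ shows that $J$ is nonexpansive.

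*Necessity.* We may assume $\|v\|=1$. Choose $\lambda_j>0$ for $j\in\mathcal I(x,v)$, arbitrary $\lambda_j$ for $j\in\mathcal E$, and $\lambda_j=0$ otherwise. Put $u=\sum_j\lambda_jd_j(x)$ and $M=\sum_j\lambda_jd_j'(x)$.

Fix $s>0$. Since $x\in J(x+su)$, there are points $x_t\in J(x+su+tv)$ with $\|x_t-x\|\le t$. For small $t>0$,

$$su+tv-(x_t-x)=\sum_{j\in\mathcal E\cup\mathcal I(x)}\lambda_j(t)\,d_j(x_t), \tag{6}$$

where the multipliers indexed by $\mathcal I(x)$ are nonnegative and vanish outside $\mathcal I(x_t)$. Independence gives $\lambda(t)\to s\lambda$. In particular, $\mathcal I(x,v)\subseteq\mathcal I(x_t)$ for small $t$.

Let $w_s$ be a cluster point of $(x_t-x)/t$ as $t\downarrow0$, so that $\|w_s\|\le1$. Take the inner product of (6) with $v$, and note that $\langle u,v\rangle=0$. The terms with $j\in\mathcal I(x)\setminus\mathcal I(x,v)$ are nonpositive for small $t$. For the other terms, $\langle v,d_j(x_t)\rangle=\langle v,d_j'(x)(x_t-x)\rangle+o(t)$. Dividing by $t$ and passing to the limit, we obtain

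$$0\le1-\langle v,w_s\rangle\le s\langle v,Mw_s\rangle.$$

As $s\downarrow0$, this forces $w_s\to v$ and $\langle v,Mv\rangle\ge0$. A diagonal sequence gives (i), and the freedom in the choice of $\lambda$ gives (ii). ∎

**Example 1.** On the annulus $A=\{x\in\mathbb R^2\mid1\le\|x\|\le2\}$, let

$$L(x)=\{y\mid\|y\|\le2,\ \langle x,y\rangle\ge\|x\|\},$$

and let $L$ be empty elsewhere. Condition (1) holds for $L$ and the nonconvex set $A$, but condition (ii) fails on the inner circle. All normals are radial, so the QVI with the strongly monotone operator $F(x)=(x_1-x_2,\,x_1+x_2)$ has no solution. Convexity therefore cannot simply be dropped from Harker's theorem. □

## 4 Beyond Harker's conditions

To show that a QVI does not reduce to a VI, we must allow for auxiliary variables and nonlinear changes of coordinates.

**Definition 9** *A* pointwise reformulation *of $L$ consists of a closed convex set $U\subseteq\mathbb R^k$, a continuous map $\phi:U\to\mathbb R^m$ and a map $\Phi:U\times\mathbb R^m\to\mathbb R^k$ with the following property. For every strongly monotone Lipschitz $F$, the problem $\mathrm{VI}(U,G_F)$ with*

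$$G_F(\xi)=\Phi\big(\xi,F(\phi(\xi))\big)$$

*is solvable, and $\phi$ maps its solutions into $\mathrm{SOL}(L,F)$.*

The dimension $k$ is arbitrary, and no regularity is required of $\Phi$. Harker's reduction, KKT systems, rescalings of the players' gradients and the change of variables for moving sets all lead to operators of the form $G_F$.

**Theorem 10** *Let $L$ be admissible and have a pointwise reformulation. Then $L$ has a Harker set in each of the following cases.*

*(a) Every $\mathrm{VI}(U,G_F)$ has a unique solution.*

*(b) Every $\mathrm{VI}(U,G_F)$ has a convex solution set, and every cone $N_L(x)$ has empty interior.*

**Proof:** Define

$$S=\{(\phi(\xi),u)\mid\xi\in U,\ -\Phi(\xi,-u)\in N_U(\xi)\}.$$

If $(x,u)\in S$ arises from $\xi$, then $\xi$ solves $\mathrm{VI}(U,G_F)$ whenever $F(x)=-u$. Taking $F(y)=y-x-u$ shows that $u\in N_L(x)$. Taking $F(y)=y-z$ shows that every $z$ equals $x+u$ for some $(x,u)\in S$.

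*Step 1. $S$ is monotone.*

Suppose $(x,u),(x',u')\in S$ arise from $\xi,\xi'$, and that $a=x'-x$ and $b=u-u'$ satisfy $\langle a,b\rangle>0$. The matrix

$$M=\frac{bb^T}{\langle a,b\rangle}+I-\frac{aa^T}{\|a\|^2}$$

is positive definite, and $Ma=b$. So $F(y)=-u+M(y-x)$ is strongly monotone, with $F(x)=-u$ and $F(x')=-u'$. The distinct points $\xi,\xi'$ both solve $\mathrm{VI}(U,G_F)$, which is impossible in case (a).

In case (b), continuity of $\phi$ provides $\xi''\in[\xi,\xi']$ with $x''=\phi(\xi'')\notin\{x,x'\}$. Take a Lipschitz function $\psi$ with $\psi(x)=\psi(x')=0$ and $\psi(x'')=1$. For all small $e\in\mathbb R^m$, the operator $F+\psi e$ is strongly monotone, and its reformulation is solved by $\xi$ and $\xi'$. By convexity it is also solved by $\xi''$. Hence $-F(x'')-e\in N_L(x'')$ for all small $e$, although this cone has empty interior.

*Step 2. The closure $A$ of the domain of $S$ is a Harker set.*

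By Minty's theorem, a monotone relation $S$ for which $I+S$ is onto is maximal monotone. Consequently $A$ is convex, and $(I+\lambda S)^{-1}z$ tends to the projection of $z$ onto $A$ as $\lambda\downarrow0$ [7, Chapter II].

Let $x\in A$, $u\in N_A(x)$ and $z=x+u$. Then $x_\lambda=(I+\lambda S)^{-1}z\to x$, and $z-x_\lambda\in N_L(x_\lambda)$ because $N_L(x_\lambda)$ is a cone. Since the graph is closed, $u\in N_L(x)$. ∎

We now construct maps that have the monotone continuation property and no Harker set. Let $n\ge2$, equip $\mathbb R^{n\times n}$ with the Frobenius inner product, and define

$$\begin{aligned}D&=\{X\mid\det X\ge1,\ \|X\|^2\le2n\},\\ L(X)&=\{Y\in D\mid X^TY\text{ is symmetric positive semidefinite}\}\qquad(X\in D),\end{aligned} \tag{7}$$

with $L(X)=\emptyset$ outside $D$. Thus one may move from $X$ by a pure stretch, subject to bounds on volume and size.

The relation in (7) is Uhlmann's parallelism [22], familiar from Bures–Wasserstein geometry [6]. It is reflexive and symmetric but not transitive. The convexity of $-\log\det$ along feasible directions, used below, is an instance of displacement convexity [18].

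**Theorem 11** *The map $L$ in (7) is a regular constraint map, and the following hold for every $p\ge1$.*

*(a) $L^p$ has the monotone continuation property. Hence the error bound of Theorem 5 and both rates of Theorem 6 apply to it.*

*(b) $L^p$ has no Harker set.*

*(c) $L^p$ has no pointwise reformulation whose solution sets are all convex. In particular, it has none whose operators $G_F$ are all continuous and monotone.*

**Proof:** Steps 1 and 2 prove regularity and (a). Steps 3 and 4 show that a Harker set of $L$ would contain two distinct rotations, which is impossible. Step 5 deduces (b) and (c).

*Step 1. $L$ is a regular constraint map.*

The set $L(X)$ is the intersection of a ball with the image of $\{P\succeq0\mid\det P\ge\det X\}$ under $P\mapsto X^{-T}P$. It is therefore closed and convex. Clearly $D_L=D$.

Put $c_1(Y)=-\log\det Y$ and $c_2(Y)=\|Y\|^2/2-n$. Near $X$, the set $L(X)$ is described by $c_1\le0$, $c_2\le0$ and the equations $\langle X\Omega,Y\rangle=0$, where $\Omega$ runs through a basis of the skew-symmetric matrices. The gradients at $Y=X$ are

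$$d_1(X)=-X^{-T},\qquad d_2(X)=X,\qquad d_\Omega(X)=X\Omega.$$

The vectors $d_\Omega$ are independent, and they are orthogonal to $d_1$ and $d_2$. If $\det X=1$ and $d_1,d_2$ are parallel, then $X^TX=I$. In that case $\|X\|^2=n$, so $c_2$ is inactive. The active gradients are thus always independent, and they generate the normal cone as in Definition 7.

*Step 2. The conditions of Theorem 8 hold.*

Let $V\in T_L(X)$. By the implicit function theorem, there is a curve through $X$ with velocity $V$ on which $c_j=0$ for all $j\in\mathcal I(X,V)$. Any other active $c_j$ has a negative derivative along this curve at $X$. The curve therefore lies in $D$ for small positive times, which proves (i).

For (ii), we have $\langle V,V\Omega\rangle=0$ and $\langle V,V\rangle\ge0$. Since $X^TV$ is symmetric, so is $VX^{-1}=X^{-T}(X^TV)X^{-1}$. Hence

$$\langle V,d_1'(X)V\rangle=\mathrm{tr}\big((VX^{-1})^2\big)\ge0.$$

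So $L$ has the monotone continuation property, and so do its powers.

*Step 3. If $A$ is a Harker set of $L$, then $L(X)\subseteq A$ for all $X\in A$.*

Definition 2 gives $A\subseteq D$ and, by polarity, $T_L(Z)\subseteq T_A(Z)$ for $Z\in A$. For a matrix $M$ with positive determinant, let $Q(M)$ be the unique rotation such that $MQ(M)$ is symmetric positive definite. By the polar decomposition, $Q$ is well defined and smooth.

Fix $X\in A$ and $Y\in L(X)$. On $\{Z\mid\det Z>0\}$, consider the smooth vector field

$$V(Z)=Y\,Q(Z^TY)-Z.$$

For $Z\in A$ we have $YQ(Z^TY)\in L(Z)$, so $V(Z)\in T_A(Z)$. By Nagumo's theorem [2, Chapter 4], a closed set is forward invariant under a locally Lipschitz field that belongs to its tangent cone at each of its points. So $A$ is invariant under $V$.

The curve $Z(t)=e^{-t}X+(1-e^{-t})Y$ lies in $L(X)$, and $Z(t)^TY$ is symmetric positive definite. Hence $V(Z(t))=Y-Z(t)=\dot Z(t)$. It follows that $Z(t)\in A$ for all $t\ge0$, and so $Y\in A$.

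*Step 4. $L$ has no Harker set.*

Suppose $A$ is one, and let $X\in A$. The rotation $O=Q(X^T)$ lies in $L(X)$, and hence in $A$. The map $L$ commutes with left multiplication by rotations. Replacing $A$ by $O^TA$, we may assume that $I\in A$.

Choose noncommuting symmetric positive definite matrices $P_1,P_2\in D$; such matrices exist near $I$ with determinant one. Then $O_1=Q(P_1P_2)\ne I$, and

$$P_1\in L(I),\qquad P_2O_1\in L(P_1),\qquad O_1\in L(P_2O_1).$$

By Step 3, $O_1\in A$. By convexity, $M=(I+O_1)/2\in A$. But $\|M\|^2<n$, so the arithmetic-geometric mean inequality gives $|\det M|\le(\|M\|^2/n)^{n/2}<1$. This contradicts $A\subseteq D$.

*Step 5. Statements (b) and (c) hold.*

A Harker set $A$ of $L^p$ would be compact, so its projection $A_1$ onto the first block would be closed and convex. If $u\in N_{A_1}(X)$, then $(u,0,\dots,0)$ is normal to $A$ at any point of $A$ with first block $X$. So $u\in N_L(X)$, and $A_1$ would be a Harker set of $L$. This proves (b).

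Each cone $N_L(X)$ spans a space of dimension at most $n(n-1)/2+2<n^2$. The normal cones of $L^p$ therefore have empty interior, and (c) follows from Theorem 10(b). ∎

For these maps, continuation steps can be avoided at the price of a slower rate. The classical projection method (cf. [10]), whose subproblems are convex, converges for every strongly monotone Lipschitz operator. The proof is in the Appendix.

**Proposition 12** *Let $L$ be given by (7). There is a constant $c$, depending only on $n$, with the following property. Let $F$ be $\mu$-strongly monotone and $\ell$-Lipschitz on $(\mathbb R^{n\times n})^p$, with each block bounded in norm by $B$ on $D^p$. Put $\Lambda=\ell+cB$ and $\eta=\mu/\Lambda^2$. Starting from $x_0\in D^p$, let $x_{k+1}$ be the projection of $x_k-\eta F(x_k)$ onto $L^p(x_k)$. Then*

$$\|x_{k+1}-x_k\|^2\le(1-\mu^2/\Lambda^2)\,\|x_k-x_{k-1}\|^2\qquad(k\ge1),$$

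*and $(x_k)$ converges to a solution of $\mathrm{QVI}(L^p,F)$.*

## 5 Generalized Nash games

Theorem 6 solves a QVI whenever its constraint map has an admissible surrogate with the monotone continuation property. A Harker set is such a surrogate. We first show that with linear constraints such a surrogate exists only if a Harker set does, so the nonlinearity in (7) is essential. This covers all games with linear constraints, shared or not, and needs no assumption on interiors.

**Proposition 13** *Let $K(x)=\{y\mid By+B'x\le b\}$. Then $K$ has an admissible surrogate with the monotone continuation property if and only if it has a Harker set.*

**Proof:** Let $L$ be such a surrogate. Then $D_L$ is a closed subset of the polyhedron $D_K$. For $x\in D_K$, let $\mathcal I(x)$ be the set of rows that are active at $y=x$. The corresponding rows of $B$ generate $N_K(x)$, so $N_K(x')\subseteq N_K(x)$ for $x'$ near $x$.

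We claim that if $x\in D_L$ and $v\in T_K(x)$, then $x+tv\in D_L$ for all small $t>0$. Apply Definition 3 at $(x,0)$ with $z'=x+tv$. The resulting pair satisfies $\|x'-x\|\le t\|v\|$, so $u'\in N_K(x)$ for small $t$. Hence

$$\|u'\|^2=t\langle u',v\rangle-\langle u',x'-x\rangle\le0.$$

Thus $x+tv=x'\in D_L$, as claimed.

Choose $x\in D_L$ with $\mathcal I(x)$ minimal under inclusion, and let $A=(x+T_K(x))\cap D_K$. Take $y\in A$. By the claim, the points of $[x,y]$ near $x$ lie in $D_L$. By minimality, their active set is $\mathcal I(x)$. As the constraints are affine, the active set equals $\mathcal I(x)$ on all of $[x,y)$ and contains $\mathcal I(x)$ at $y$. In particular, $y-x\in T_K(\cdot)$ along $[x,y)$. The claim and the closedness of $D_L$ now give $y\in D_L$.

Let $w\in T_K(y)\subseteq T_K(x)$. For small $t>0$, the point $y+tw$ lies in $D_L$ and in $x+T_K(x)$, and hence in $A$. So $T_K(y)\subseteq T_A(y)$, and $A$ is a Harker set. The converse is immediate. ∎

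Finally, let the players of a game choose blocks $x_i$ of a profile $x$, subject to a shared closed convex constraint $\mathbb C\subseteq\mathbb R^m$. The constraint map is

$$K(x)=\prod_i\{y_i\mid(y_i,x^{-i})\in\mathbb C\},$$

where $x^{-i}$ lists the strategies of the other players. By [12, 16], $\mathbb C$ is a Harker set of $K$. Kulkarni and Shanbhag proved that if $\mathbb C$ has an interior, it satisfies (1) only when it is rectangular, that is, a product of sets of the individual players. The same line of division governs the stability of the full set of equilibria.

**Theorem 14** *Let $\mathbb C$ be closed and convex with nonempty interior. If $\mathbb C$ is rectangular, then $K$ satisfies statement (c) of Theorem 5. Otherwise $K$ satisfies (E), whether or not it is admissible. The operators in (E) can then be taken from games on $\mathbb C^p$ in which each player minimizes half the squared distance to a target that is a Lipschitz function of the other players' strategies.*

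**Proof:** If $\mathbb C$ is rectangular, then $N_K=N_{\mathbb C}$ and the first claim follows.

Suppose it is not. A closed convex set with an interior is the intersection of its supporting half-spaces at the points where the supporting hyperplane is unique [21, Theorem 18.8]. If each of these half-spaces involved only one player, $\mathbb C$ would be rectangular. So, after relabeling the players, there is $x\in\partial\mathbb C$ with $N_{\mathbb C}(x)=\mathbb R_+a$, $a_1\ne0$ and $a_2\ne0$. Put

$$u=(a_1,0,\dots,0),\qquad v=-(0,a_2,0,\dots,0)/\|a_2\|,\qquad z=x+u.$$

Then $u\in N_K(x)$, so $x\in J(z)$, where $J$ is the map associated with $K$. We claim that

$$\liminf_{t\downarrow0}\ \mathrm{dist}(x,J(z+tv))/t>1. \tag{8}$$

If not, then along some sequence $t\downarrow0$ there are $y_t\in J(z+tv)$ with $(y_t-x)/t\to w$ and $\|w\|\le1$. The normals $u_t=z+tv-y_t\in N_K(y_t)$ tend to $u\ne0$. Since $N_K=\{0\}$ on the interior of $\mathbb C$, we have $y_t\in\partial\mathbb C$ for small $t$. Unit normals to $\mathbb C$ at $y_t$ tend to $a/\|a\|$ and have a nonnegative inner product with $y_t-x$. Therefore $\langle a,w\rangle\ge0$.

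On the other hand, $\langle a,v\rangle<0$, so $v$ is interior to the half-space $T_{\mathbb C}(x)$. Hence $x+sv$ is interior to $\mathbb C$ for some $s>0$. For small $t$ it follows that $y_t+sv\in\mathbb C$. This point differs from $y_t$ only in the second block, so it lies in $K(y_t)$, and $\langle u_t,v\rangle\le0$. Since $\langle u,v\rangle=0$, this reads $\langle y_t-x,v\rangle\ge t$. Thus $\langle w,v\rangle\ge1$ and $w=v$, which contradicts $\langle a,w\rangle\ge0$.

By (8), Lemma 4 applies with $H=J$ and $r=x$. Put $F(y)=y-W(y)$. This operator is $(1-\theta)$-strongly monotone and $2$-Lipschitz. It comes from a game of the stated form, because $W^i$ does not depend on $y^i$. By Lemma 4(a), $\mathrm{res}(\bar x)\le\|F(\bar x)+\bar u\|=\varepsilon_p$. Every solution satisfies $y^i\in J(W^i(y))$ for all $i$, so by Lemma 4(b) its distance from $\bar x$ is at least $\tau$. ∎

These games do have equilibria, since $\mathbb C^p$ is a Harker set of $K^p$. Yet a profile can be within an exponentially small residual of optimality for every player while remaining far from all of them.

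## 6 Concluding remarks

Reduction to a VI is sufficient for a monotone QVI to be solvable at the rates of a VI, but it is not necessary. For admissible constraint maps, monotone continuation is equivalent to the VI error bound on all powers, and it yields the optimal first-order rates. The maps in (7) have this property although no pointwise reformulation turns them into continuous monotone VIs.

Two questions remain. The negative half of Theorem 5 concerns error bounds, and we have not shown that a map without any surrogate having the property is computationally hard. Also, the map in (7) depends on the whole matrix $X$. We do not know whether a lower semicontinuous example can arise from a game in which each player's constraints depend only on the other players. By Proposition 13, those constraints could not be linear.

## A Proof of Proposition 12

*Step 1. There is a constant $c$ such that, whenever $Y\in L(X)$ and $Z\in L(Y)$,*

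$$\mathrm{dist}(Z,L(X))\le c\,\|Y-X\|\,\|Z-2Y+X\|. \tag{9}$$

Let $M=X^TZ$. This matrix differs from $(X-Y)^T(Z-2Y+X)$ by a symmetric matrix. Hence

$$\|M-M^T\|\le2\|Y-X\|\,\|Z-2Y+X\|.$$

We can write $X=S_1Y$ and $Z=S_2Y$ with $S_1,S_2$ symmetric positive definite, so that $M=Y^TS_1S_2Y$. The eigenvalues of $S_1S_2$ are positive. Consequently $M$ is positive definite whenever it is symmetric.

The matrices $M$ that arise in this way form a compact set. We claim that $\|Q(M)-I\|\le c'\|M-M^T\|$ on this set, for some constant $c'$. Otherwise there is a convergent sequence with $\|Q(M_k)-I\|>k\|M_k-M_k^T\|$. Its limit is symmetric, and hence positive definite. Near this limit $Q$ is Lipschitz, and $Q((M_k+M_k^T)/2)=I$ for large $k$. This is a contradiction.

Since $ZQ(M)\in L(X)$ and $\|Z\|\le\sqrt{2n}$, inequality (9) follows.

*Step 2. The steps contract.*

Let $s_k=x_k-x_{k-1}$, $e=s_{k+1}-s_k$ and $\nu_k=-\eta F(x_{k-1})-s_k$. The vector $\nu_k$ is normal to $L^p(x_{k-1})$ at $x_k$. Each of its blocks has norm at most $\eta B$, because $x_{k-1}\in L^p(x_{k-1})$. Applying (9) in each block and then the Cauchy–Schwarz inequality gives

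$$\langle\nu_k,s_{k+1}\rangle\le\eta cB\|s_k\|\|e\|.$$

Also $\langle\nu_{k+1},s_{k+1}\rangle\ge0$, because $x_k\in L^p(x_k)$. Subtracting these inequalities, we find

$$\begin{aligned}\langle e,s_{k+1}\rangle&\le-\eta\langle F(x_k)-F(x_{k-1}),s_k+e\rangle+\eta cB\|s_k\|\|e\|\\&\le-\eta\mu\|s_k\|^2+\eta\Lambda\|s_k\|\|e\|.\end{aligned}$$

Since $2\langle e,s_{k+1}\rangle=\|s_{k+1}\|^2-\|s_k\|^2+\|e\|^2$, we conclude that

$$\|s_{k+1}\|^2\le(1-2\eta\mu+\eta^2\Lambda^2)\|s_k\|^2=(1-\mu^2/\Lambda^2)\|s_k\|^2.$$

*Step 3. The limit is a solution.*

The map $L$ is lower semicontinuous on $D$. Indeed, if $X_k\to X$ in $D$ and $Y\in L(X)$, then the points $YQ(X_k^TY)\in L(X_k)$ tend to $Y$. Let $x^*=\lim x_k$ and $y\in L^p(x^*)$, and choose $y_k\in L^p(x_k)$ with $y_k\to y$. Passing to the limit in $\langle\nu_{k+1},y_k-x_{k+1}\rangle\le0$ gives $\langle F(x^*),y-x^*\rangle\ge0$. ∎
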